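# Sequence Design to Null Almost All Autocorrelation Sidelobes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit-modulus sequence of length $N$ has $N-1$ free phases, and nulling one aperiodic autocorrelation sidelobe imposes two real equations. This count suggests that at most half of the sidelobes can vanish. We show that almost all of them can. For every $N$ we give a closed-form sequence with fewer than $5\sqrt N$ nonzero sidelobes. For $M$-phase sequences we prove a dichotomy. If $M$ is a power of a prime $p$, at most a fraction $1/p$ of the sidelobes can vanish. For every other $M\ge2$, all but $O(N^{1/2+\varepsilon})$ can vanish. Finally, with unrestricted phases, the surviving sidelobes can be kept a power of $N$ below the mainlobe.

## I. Introduction

Unit-modulus sequences whose autocorrelation is small at selected lags are used in active sensing and communications. The aperiodic autocorrelations of $\{x_n\}_{n=0}^{N-1}$ are
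$$r_k=\sum_{n=0}^{N-1-k}x_n^*x_{n+k},\qquad k=0,\dots,N-1 .$$
Two standard measures of the sidelobes $r_1,\dots,r_{N-1}$ are the weighted integrated sidelobe level, with weights $w_k\ge0$, and the peak sidelobe level:
$$\mathrm{WISL}=\sum_{k=1}^{N-1}w_k|r_k|^2,\qquad \mathrm{PSL}=\max_{1\le k<N}|r_k| .$$

Song, Babu and Palomar [1], following Stoica, He and Li [2], gave fast algorithms for minimizing the WISL. In [1, Sec. VII-A] they null 40 lags at length 100 to high numerical accuracy. They explain this by comparing 99 free phases with 80 real equations. Read in the other direction, their count suggests a ceiling of $(N-1)/2$ zero sidelobes. We ask whether there is such a ceiling: *on how many lags can the weights be positive if the WISL is to reach zero?*

The classical exact constructions stay within the count. Skew-symmetric sequences null the odd lags [3], even-shift orthogonal sequences null the even lags [4], and their generalizations null the multiples of a given integer [5]. For binary sequences, parity rules out more than half; Cruz-Santos [6] studies which lag sets can be nulled in that case.

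Far more zeros are known when a constraint is dropped. Huffman sequences have a single nonzero sidelobe, but their modulus varies [7]. Chu sequences have no sidelobes under periodic correlation [8]; see [9] for a survey. The polynomials with sparse squares of [10], [11] are an algebraic analogue with unrestricted coefficients. The Kronecker products used there can also amplify a short sequence with sparse autocorrelation, with an exponent that depends on the seed. We know of no earlier study of the extremal problem for general unit-modulus sequences.

In this paper, we show that all but $O(\sqrt N)$ sidelobes can vanish at every length (Theorem 4). We determine the largest asymptotic fraction of zero sidelobes for every phase alphabet (Proposition 5 and Theorem 7). We also show that almost all sidelobes can vanish while the PSL is $O(N^{4/5}\log N)$ (Theorem 10). Each design starts from a periodic or quasi-periodic carrier. It then changes the phases near the two ends so that the error caused by truncation cancels exactly.

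Section II formulates the problem. Section III introduces the method and the closed-form design. Section IV treats finite alphabets, and Section V reduces the PSL. Section VI gives examples, and Section VII concludes.

*Notation:* $j=\sqrt{-1}$, $(\cdot)^*$ is the complex conjugate, $\operatorname{frac}(t)=t-\lfloor t\rfloor$, and $\log$ is the natural logarithm. A sequence is $M$-phase if its entries are $M$th roots of unity. Distances between angles are taken modulo $2\pi$.

## II. Problem Formulation

Let
$$\nu(\mathbf x)=\#\{k:\ 1\le k\le N-1,\ r_k\ne0\}.$$
This is the limit as $p\to0$ of the objective $\sum_k|r_k|^p$, which is treated in [1] for $p\ge2$. We consider the problem
$$\text{minimize }\ \nu(\mathbf x)\qquad\text{subject to }\ |x_n|=1,\quad n=0,\dots,N-1 .$$
Let $\nu(N)$ be its optimal value, and let $\nu_M(N)$ be the optimal value over $M$-phase sequences. The largest number of positive weights compatible with $\mathrm{WISL}=0$ is then $N-1-\nu(N)$.

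Since $|r_{N-1}|=1$, we have $\nu(N)\ge1$ for $N\geq2$. Equality holds for $(1,1)$ and $(1,1,-1)$, but at no greater length.

**Proposition 1.** *If $N\ge4$, then $\nu(N)\ge2$.*

*Proof:* See Appendix A. ∎

## III. Sequence Design via Phase Tapering

### A. The Tapering Method

A *taper of length $E$* is a unit-modulus sequence $u_0,u_1,\dots$ with $u_n=1$ for $n\ge E$. Its *response* is
$$G_u(z)=\sum_{n=0}^{E-1}u_nz^n+\frac{z^E}{1-z},\qquad |z|=1,\ z\ne1 .$$

**Lemma 2.** *Let $u,v$ be tapers of length $E$, and let $T\ge2E$. For $|z|=1$, $z\neq1$,*
$$\sum_{n=0}^{T-1}z^nu_nv_{T-1-n}=G_u(z)+z^{T-1}G_v(z^{-1}).$$

*Proof:* Splitting the sum at $E$ and $T-E$ gives
$$\sum_{n<E}u_nz^n+\frac{z^E-z^{T-E}}{1-z}+z^{T-1}\sum_{n<E}v_nz^{-n}.$$
It remains to note that $-z^{T-E}/(1-z)=z^{T-1}z^{-E}/(1-z^{-1})$. ∎

Given a unit-modulus *carrier* $\{s_n\}$ and tapers $u,v$ of length $E$, define
$$x_n=s_n\,u_n^*\,v_{N-1-n},\qquad n=0,\dots,N-1. \tag{1}$$
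We call a lag $k$ *interior* if $E\le k\le N-2E$. Fewer than $3E$ lags are not interior. For a fixed lag $k$, write
$$c_n=s_n^*s_{n+k},\qquad T=N-k .$$

**Lemma 3.** *At an interior lag, the sequence (1) satisfies*
$$r_k=\sum_{n=0}^{T-1}c_nu_nv_{T-1-n}. \tag{2}$$
*In particular, $r_k=0$ if $c_n$ is a finite linear combination of sequences $z^n$ with $|z|=1$, $z\ne1$ and $G_u(z)=G_v(z^{-1})=0$.*

*Proof:* For $0\le n<T$, both $n+k$ and $N-1-n$ are at least $k\ge E$. Thus $u_{n+k}=v_{N-1-n}=1$, which gives (2). The second claim follows from Lemma 2. ∎

The conditions on the responses do not involve $T$, so one null of the response serves many lags. This is how we get past the count of degrees of freedom.

Nulls at roots of unity are easy to place. Suppose that $E=\ell Q$, and define the *column sums* of $u$ by
$$\sigma_b=\sum_{i=0}^{\ell-1}u_{b+iQ},\qquad b=0,\dots,Q-1 .$$
If $z^Q=1$ and $z\ne1$, then $\sum_{b<Q}bz^b=Q/(z-1)$, and hence
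$$G_u(z)=\sum_{b=0}^{Q-1}\Big(\sigma_b-\frac bQ\Big)z^b . \tag{3}$$

### B. A Closed-Form Design

As carrier we take the Chu sequence of period $q$ [8],
$$a_n=e^{j\pi n(n+q)/q},\qquad\text{for which}\qquad a_n^*a_{n+k}=a_k\,e^{j2\pi kn/q}. \tag{4}$$
By (3), we want column sums $b/q$. As in outphasing modulation [12], each is a sum of two unit-modulus numbers. We set $E=2q$ and
$$u_b=e^{j\psi_b},\qquad u_{b+q}=e^{-j\psi_b},\qquad \psi_b=\arccos\frac{b}{2q},\qquad 0\le b<q. \tag{5}$$

**Theorem 4.** *Let $6q\le N$ and $x_n=a_nu_n^*u_{N-1-n}$, with $a$ and $u$ given by (4) and (5). Then*
$$r_k=0\qquad\text{whenever }\ 2q\le k\le N-4q\ \text{ and }\ q\nmid k .$$
*Consequently, $\nu(N)<\sqrt{24N}$ for every $N$.*

*Proof:* By (3) with $Q=q$, the response $G_u$ vanishes at every $q$th root of unity other than 1. If $q\nmid k$, then (4) shows that $c_n$ is a multiple of $z^n$ for such a root $z$. Lemma 3 gives the first claim.

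The remaining lags are the first $2q-1$, the last $4q-1$, and $\lfloor N/q\rfloor-5$ interior multiples of $q$. Hence
$$\nu(\mathbf x)\le 6q+\lfloor N/q\rfloor-7 . \tag{6}$$
For $N\ge24$, the choice $q=\lceil\sqrt{N/6}\,\rceil$ satisfies $6q\le N$ and makes (6) smaller than $2\sqrt{6N}$. For $N<24$, we have $\nu(N)\le N-1<\sqrt{24N}$. ∎

Larger values of $q$ give long zero correlation zones. With $q=\lfloor\varepsilon N/4\rfloor$, the sidelobes vanish on the whole interval $[\varepsilon N,(1-\varepsilon)N]$, except at $O(1/\varepsilon)$ lags.

## IV. Sequence Design over Finite Alphabets

The phases in (5) do not come from a fixed alphabet. Over the $M$th roots of unity, the answer depends on the factorization of $M$.

### A. Prime-Power Alphabets

This case follows from classical facts on vanishing sums [13] and complementary sets [4], [5]. We include the short proof.

**Proposition 5.** *Let $M$ be a power of a prime $p$. An $M$-phase sequence of length $N$ has at most $\lfloor (N-1)/p\rfloor$ zero sidelobes. The bound is attained whenever $N$ is a power of $p$.*

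*Proof:* Write $r_k=F(e^{j2\pi/M})$, where $F$ has nonnegative integer coefficients and $F(1)=N-k$. If $r_k=0$, the cyclotomic polynomial $\Phi_M$ divides $F$. Then $p=\Phi_M(1)$ divides $N-k$, which gives the bound.

For attainment, let $\zeta=e^{j2\pi/p}$. For $0\le c<p$, define $A_{0,c}=1$ and
$$A_{t+1,c}(z)=\sum_{b=0}^{p-1}\zeta^{bc}z^bA_{t,b}(z^p).$$
The coefficients of $A_{t,c}$ form a $p$-phase sequence of length $p^t$. By induction, $\sum_c|A_{t,c}|^2=p^{t+1}$ on the unit circle. The terms of $|A_{t+1,0}(z)|^2$ with exponent divisible by $p$ add up to $\sum_b|A_{t,b}(z^p)|^2$, which is constant. So $r_k=0$ at all positive multiples of $p$. ∎

### B. All Other Alphabets

Section III-B does not carry over directly, for two reasons. The alphabet of a Chu sequence grows with its period. Also, $b/q$ is not an algebraic integer for $0<b<q$, so it is not a sum of roots of unity. We overcome both by using a product of several carriers with coprime periods.

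The factors are obtained from known character sequences with one zero per period, by filling in the zeros (cf. [14], [15]).

**Lemma 6.** *Let $p$ be a prime dividing both $M$ and $2^f-1$, and let $q=2^f+1$. Let $\{g_n\}$ be an $M$-phase sequence of period $h$ with zero mean, where $\gcd(h,q)=1$. Then there is an $M$-phase sequence $\{s_n\}$ of period $hq$ such that $s_n^*s_{n+k}$ has zero mean whenever $q\nmid k$.*

*Proof:* Let $K=\mathrm{GF}(2^f)$, let $K'$ be its quadratic extension, and let $\operatorname{Tr}:K'\to K$ be the trace. Let $\chi$ be a multiplicative character of $K$ of order $p$, with $\chi(0)=0$. Choose $\gamma\in K'$ of multiplicative order $q$, and put
$$b_n=\chi(\operatorname{Tr}\gamma^n)=\chi(\gamma^n+\gamma^{-n}).$$
Since $q$ is odd, $b_n=0$ exactly when $q\mid n$. Since $\gcd(q,2^f-1)=1$, each nonzero $y\in K'$ is uniquely $\lambda\gamma^n$ with $\lambda\in K\setminus\{0\}$ and $0\le n<q$.

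Suppose that $q\nmid k$. Then $\gamma^k\notin K$, so $y\mapsto(\operatorname{Tr}y,\operatorname{Tr}\gamma^ky)$ is a bijection from $K'$ to $K^2$. Therefore
$$(2^f-1)\sum_{n<q}b_n^*b_{n+k}=\sum_{y\in K'}\chi^*(\operatorname{Tr}y)\,\chi(\operatorname{Tr}\gamma^ky)=\Big|\sum_{\lambda\in K}\chi(\lambda)\Big|^2=0 .$$

Set $s_n=b_n+e_ng_n$, where $e_n$ is the indicator of $q\mid n$, and expand $s_n^*s_{n+k}$. The term $b_n^*b_{n+k}$ has zero mean, and $e_ne_{n+k}=0$. Each mixed term is a $q$-periodic sequence times a shift of $g$ or $g^*$. It has zero mean by the Chinese remainder theorem. ∎

**Theorem 7.** *Let $M$ have at least two distinct prime factors, and let $\varepsilon>0$. There is a constant $C=C(M,\varepsilon)$ such that*
$$\nu_M(N)\le C\,N^{1/2+\varepsilon}\qquad\text{for every }N .$$

*Proof:* Fix $d\ge2$ with $d/(2d-1)\le\frac12+\varepsilon$. Implied constants may depend on $M$ and $d$, and we may assume that $N$ is large.

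Let $p\ne p'$ be primes dividing $M$, with $p$ odd. Every integer $h\ge pp'$ is a nonnegative integer combination of $p$ and $p'$. So for each such $h$ there is a vanishing sum of exactly $h$ $M$th roots of unity.

*The carrier.* Fix distinct primes $h_1,\dots,h_d>pp'$, and an integer $f_0\ge1$ with $2^{f_0}\equiv1\pmod{ph_1\cdots h_d}$. For $i=1,\dots,d$, choose an odd multiple $f_i$ of $2^if_0$ such that
$$q_i:=2^{f_i}+1=\Theta\big(N^{1/(2d-1)}\big).$$
Modulo any prime factor of $q_i$, the order of 2 divides $2f_i$ but not $f_i$. It therefore has the same 2-adic valuation as $2f_i$. These valuations are distinct, so the $q_i$ are pairwise coprime. Also, $q_i\equiv2$ modulo each of $h_1,\dots,h_d$. Hence the numbers $Q_i=h_iq_i$ are pairwise coprime.

Let $s^{(i)}$ be the sequence of period $Q_i$ given by Lemma 6, and put
$$s_n=\prod_{i=1}^d s_n^{(i)},\qquad Q=\prod_{i=1}^dQ_i=\Theta\big(N^{d/(2d-1)}\big).$$

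*The taper.* Choose integers $\lambda_i$ with $\sum_i\lambda_i/Q_i=1/Q$. For $0\le b<Q$, define
$$\sigma_b=\sum_{i=1}^d\Big\lfloor\frac{\lambda_ib}{Q_i}\Big\rfloor=\frac bQ-\sum_{i=1}^d\operatorname{frac}\Big(\frac{\lambda_ib}{Q_i}\Big).$$
This is an integer with $-d<\sigma_b\le0$. As $-1$ is a sum of $p-1$ roots of order $p$, the number $\sigma_b$ is a sum of at most $dp$ $M$th roots of unity. After adding a vanishing sum, it is a sum of exactly $\ell=dp+pp'$ of them.

So there is an $M$-phase taper $u$ of length $E=\ell Q$ with column sums $\sigma_b$. For $z^Q=1$, $z\ne1$, equation (3) gives
$$G_u(z)=-\sum_{i=1}^d\sum_{b=0}^{Q-1}\operatorname{frac}\Big(\frac{\lambda_ib}{Q_i}\Big)z^b .$$
The coefficients of the $i$th inner sum have period $Q_i$, so that sum vanishes unless $z^{Q_i}=1$. Thus
$$G_u(z)=G_u(z^{-1})=0\qquad\text{if }z^Q=1\text{ and }z^{Q_i}\ne1\text{ for all }i. \tag{7}$$

*The sidelobes.* Define the $M$-phase sequence $\mathbf x$ by (1) with $v=u$. Let $k$ be an interior lag such that at least two of the $q_i$ do not divide $k$. Expand each factor of
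$$c_n=\prod_{i}s_n^{(i)*}s^{(i)}_{n+k}$$
in its discrete Fourier series. This writes $c_n$ as a combination of sequences $z^n$, with $z=z_1\cdots z_d$ and $z_i^{Q_i}=1$.

By Lemma 6, the value $z_i=1$ does not occur when $q_i\nmid k$. So at least two of the $z_i$ differ from 1. Their orders are coprime, so the order of $z$ divides no $Q_i$. By (7) and Lemma 3, $r_k=0$.

Every other interior lag is divisible by $d-1$ of the $q_i$. Hence
$$\nu(\mathbf x)\le3\ell Q+\sum_{i=1}^d\frac{Nq_i}{q_1\cdots q_d}=O\big(N^{d/(2d-1)}\big).\qquad∎$$

Proposition 5 and Theorem 7 together give, for every $M\ge2$,
$$\limsup_{N\to\infty}\frac{N-1-\nu_M(N)}{N}=\begin{cases}1/p,& M\text{ is a power of the prime }p,\\ 1,&\text{otherwise.}\end{cases}$$
For example, six phases suffice to null almost every sidelobe, whereas 1024 phases cannot null more than half.

## V. Reducing the Peak Sidelobe Level

A periodic carrier produces sidelobes of size close to $N$ at small multiples of its period. In this section we lower these peaks by interleaving $m$ copies of a Chu sequence with different frequency offsets. The offsets must be well separated and have small power sums.

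Call angles $\phi_0,\dots,\phi_{m-1}$ *$\delta$-spaced* if any two of the $2m+1$ angles $0,\pm\phi_0,\dots,\pm\phi_{m-1}$ are at distance at least $\delta$.

**Lemma 8.** *Let $N\ge5$ and $L\ge72^2\log N$ be integers. There are $(1/L)$-spaced angles $\phi_0,\dots,\phi_{m-1}$, with $L/4\le m\le L$, such that*
$$\Big|\sum_{l=0}^{m-1}e^{jd\phi_l}\Big|\le7\sqrt{L\log N},\qquad d=1,\dots,N .$$

*Proof:* See Appendix B. ∎

We also need tapers with nulls away from the roots of unity.

**Lemma 9.** *Let $\phi_0,\dots,\phi_{m-1}$ be $\delta$-spaced, and let $\ell\ge200\pi(1+\log m)/\delta$ be an integer. For every index $l_0$ and every $\sigma\in[0,1]$, there is a taper $g$ of length $\ell$ with*
$$\sum_{i=0}^{\ell-1}g_i=\sigma,\qquad G_g\big(e^{j(\phi_l-\phi_{l_0})}\big)=0\quad\text{for all }l\ne l_0 .$$

*Proof:* See Appendix C. ∎

**Theorem 10.** *Fix $0<\alpha\le1/5$. For every sufficiently large $N$, there is a unit-modulus sequence of length $N$ with*
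$$\nu(\mathbf x)=O\big(N^{\max\{1/2+\alpha,\ 4\alpha\}}\log N\big),\qquad \mathrm{PSL}=O\big(N^{1-\alpha}\log N\big).$$

*Proof:* Take the angles of Lemma 8 with $L=\lceil N^{2\alpha}\rceil$, and read their indices modulo $m$. Put
$$\ell=\lceil200\pi L(1+\log L)\rceil,\qquad q=\Big\lceil\frac{\sqrt{N/\ell}}{m}\Big\rceil,\qquad Q=mq,\qquad E=\ell Q .$$
Then
$$N/Q\le\sqrt{N\ell},\qquad E\le\sqrt{N\ell}+\ell m=O\big(N^{\max\{1/2+\alpha,\ 4\alpha\}}\log N\big). \tag{8}$$
With $a$ as in (4), take the carrier
$$s_n=a_{\lfloor n/m\rfloor}\,e^{j\phi_nn/Q},\qquad\text{so that}\qquad s_{n+Q}=e^{j\phi_n}s_n .$$

We build the tapers one column at a time. For $0\le b<Q$, let $u^{(b)}$ and $v^{(b)}$ be given by Lemma 9 with $\sigma=b/Q$. Use $l_0\equiv b\pmod m$ for $u^{(b)}$, and $l_0\equiv N-1-b\pmod m$ for $v^{(b)}$. Set $u_{b+iQ}=u_i^{(b)}$ and $v_{b+iQ}=v_i^{(b)}$, and define $\mathbf x$ by (1).

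We claim that $r_k=0$ at every interior lag with $Q\nmid k$.

*Case 1: $m\mid k$.* Here
$$c_n=a^*_{\lfloor n/m\rfloor}\,a_{\lfloor n/m\rfloor+k/m}\,e^{j\phi_nk/Q}$$
has period $Q$. Since $q\nmid k/m$, it has zero mean by (4). Both tapers have column sums $b/Q$, so (3) and Lemma 3 give $r_k=0$.

*Case 2: $m\nmid k$.* Fix $b$, and consider the terms of (2) with $n=b+iQ$. Their number $T_b$ is at least $2\ell$, and $T-1-b=b'+(T_b-1)Q$ for some $0\le b'<Q$. We have $c_{b+iQ}=c_b\tau^i$, where $\tau=e^{j(\phi_{b+k}-\phi_b)}\ne1$. By Lemma 2, these terms add up to
$$c_b\Big(G_{u^{(b)}}(\tau)+\tau^{T_b-1}G_{v^{(b')}}(\tau^{-1})\Big).$$
The first response is zero by construction. So is the second, because $N-1-b'\equiv b+k\pmod m$. Summing over $b$ proves the claim.

It follows that $\nu(\mathbf x)\le3E+N/Q$, and (8) gives the first bound.

For the PSL, let $1\le k<N$ be arbitrary. The tapers change at most $2E$ entries of the carrier, and each entry occurs in at most two terms of $r_k$. So $r_k$ differs from $\sum_{n<T}c_n$ by at most $8E$. We bound this untapered sum in three cases.

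- If $m\nmid k$, it consists of at most $Q$ geometric sums, each of modulus at most $\pi L\le\ell$.
- If $m\mid k$ and $Q\nmid k$, its modulus is at most $Q$, since $c_n$ has period $Q$ and zero mean.
- If $k=dQ$, then $c_n=e^{jd\phi_n}$. By Lemma 8, the modulus is at most $7(N/m)\sqrt{L\log N}+m$.

Hence
$$\mathrm{PSL}\le9E+28N\sqrt{(\log N)/L}.$$
For $\alpha\le1/5$, the exponent in (8) is at most $1-\alpha$, which completes the proof. ∎

Thus $O(N^{1/2+\varepsilon})$ nonzero sidelobes are compatible with a power saving in the PSL, for every $\varepsilon>0$. At $\alpha=1/5$, both quantities are $O(N^{4/5}\log N)$.

## VI. Numerical Examples

The table evaluates the bound (6) for the closed-form design. The lengths $10^2$ and $10^4$ also appear in the experiments of [1].

| $N$ | $q$ | Nonzero sidelobes, at most | Zero sidelobes, at least | $\lfloor (N-1)/2\rfloor$ |
|---|---|---|---|---|
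| $10^2$ | 4 | 42 | 57 | 49 |
| $10^3$ | 13 | 147 | 852 | 499 |
| $10^4$ | 41 | 482 | 9517 | 4999 |
| $10^6$ | 409 | 4891 | 995108 | 499999 |

Already at $N=100$, the 99 free phases satisfy 114 real equations exactly.

## VII. Conclusion

Counting degrees of freedom does not bound the number of lags on which the WISL can be driven to zero. All but $O(\sqrt N)$ sidelobes of a unit-modulus sequence can vanish. The exponent $1/2$ can be approached over every fixed phase alphabet whose size is not a prime power. With unrestricted phases, it can also be approached with a power saving in the PSL.

These results determine the largest asymptotic fraction of zero sidelobes, but not the order of $\nu(N)$. For $N\ge4$ we have proved only $2\le\nu(N)<\sqrt{24N}$. The PSL in Theorem 10 also remains well above the order $\sqrt N$ of Chu sequences. We do not know whether a PSL of that order is compatible with $\nu(\mathbf x)=o(N)$.

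## Appendix A: Proof of Proposition 1

Let $n=N-1\ge3$, and suppose that $r_1=\dots=r_{n-1}=0$. After multiplying $\mathbf x$ by a constant and a linear phase, we may assume that $x_0=1$ and $r_n=-1$. Then $X(z)=\sum_ix_iz^i$ satisfies
$$X(z)\,X(1/z^*)^*=N-z^n-z^{-n}.$$
Let $\omega=e^{j2\pi/n}$, and let $\rho>1$ satisfy $\rho^n+\rho^{-n}=N$. The right side has the simple zeros $\rho^{\pm1}\omega^i$. As in [7], the zeros of $X$ are therefore $\rho^{\epsilon_i}\omega^i$, $0\le i<n$, for some signs $\epsilon_i$. Hence
$$x_1=-\sum_i\rho^{-\epsilon_i}\omega^{-i}=\frac{\rho-\rho^{-1}}2\,S,\qquad S=\sum_i\epsilon_i\omega^{-i}.$$

Since $|x_1|=1$, the number $\beta=(\rho-\rho^{-1})^2$ equals $4/|S|^2$. As $S$ lies in a cyclotomic field, every Galois conjugate of $\beta$ is real and positive.

On the other hand, $\rho$ is a root of $z^{2n}-Nz^n+1$. So $\beta$ is an algebraic integer, and each of its conjugates has the form $\eta\rho^2+\eta^{-1}\rho^{-2}-2$ with $|\eta|=1$. Such a number is real and positive only if $\eta=1$.

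Thus $\beta$ is a positive rational integer, and $\rho\ge(1+\sqrt5)/2$. For $n\ge3$ this gives $\rho^n>n+1=N$, a contradiction. ∎

## Appendix B: Proof of Lemma 8

We use Matérn's hard-core thinning [16]. Let $\delta=1/L$, and draw $\theta_1,\dots,\theta_L$ independently and uniformly from $(-\pi,\pi)$. Keep $\theta_l$ if
$$\delta\le|\theta_l|\le\pi-\delta\qquad\text{and}\qquad\big||\theta_l|-|\theta_i|\big|\ge\delta\ \text{ for all }i\ne l .$$
The kept angles are $\delta$-spaced. Let $S_d$ be the sum of $e^{jd\theta_l}$ over the kept angles, so that $m=S_0$.

Given any value of $\theta_l$ that meets the first condition, the second holds with the same probability $(1-2\delta/\pi)^{L-1}$. The first condition excludes a set of measure $4\delta$. Hence
$$\mathbb E S_0=L(1-2\delta/\pi)^L>L/3,\qquad |\mathbb ES_d|\le\frac{4\delta L}{2\pi}<1\quad(d\ge1).$$

Deleting one sample point either removes one kept angle or adds at most two. So changing one sample point changes $S_d$ by at most 4.

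McDiarmid's inequality [17] states that if a real function of $L$ independent variables changes by at most $c$ when one variable changes, then it deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/(Lc^2)}$. Apply it with $c=4$ and $t=4\sqrt{L\log N}$ to the real and imaginary parts of $S_0,\dots,S_N$. The total failure probability is at most $4(N+1)/N^2<1$.

So some outcome has $|S_d-\mathbb ES_d|\le6\sqrt{L\log N}\le L/12$ for all $0\le d\le N$. This gives both claims. ∎

## Appendix C: Proof of Lemma 9

Write $g_i=y_ie^{j\phi_{l_0}i}$ for $0\le i<\ell$, and let $\tau_l=e^{j(\phi_l-\phi_{l_0})}$. Define the linear map $\Lambda:\mathbf C^\ell\to\mathbf C^m$ by
$$(\Lambda\mathbf y)_l=\frac1\ell\sum_{i=0}^{\ell-1}y_ie^{j\phi_li}.$$
We need a unit-modulus $\mathbf y$ with $\Lambda\mathbf y=\mathbf t/\ell$, where $t_{l_0}=\sigma$ and $t_l=-\tau_l^\ell/(1-\tau_l)$ for $l\ne l_0$.

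For any angle $\omega$, at most two of the $\phi_l$ lie at distance less than $\delta$ from $\omega$. The reciprocal distances from $\omega$ to the others sum to at most $2(1+\log m)/\delta$. Since $|1-e^{j\xi}|\ge2|\xi|/\pi$ for $|\xi|\le\pi$, it follows that
$$\|\mathbf t\|_1\le1+\pi(1+\log m)/\delta\le\ell/100 .$$

Let $\mathbf f_\omega=(e^{-j\omega i})_{i<\ell}$. The $l$th entry of $\Lambda\mathbf f_\omega$ has modulus at most $\min\{1,\pi/(\ell\operatorname{dist}(\omega,\phi_l))\}$. With $\mathbf e_l$ the $l$th unit vector, the spacing assumption therefore gives
$$\|\Lambda\mathbf f_0\|_1,\quad \|\Lambda\mathbf f_{-\phi_l}\|_1,\quad \|\Lambda\mathbf f_{\phi_l}-\mathbf e_l\|_1\ \le\ \frac1{100}, \tag{9}$$
$$\|\Lambda\mathbf f_\omega\|_1\le3\qquad\text{for all }\omega. \tag{10}$$

For $\boldsymbol\gamma\in\mathbf C^m$ with $\|\boldsymbol\gamma\|_1\le1/10$, set
$$\boldsymbol\theta=\sum_l\big(\gamma_l\mathbf f_{\phi_l}+\gamma_l^*\mathbf f_{-\phi_l}\big),\qquad y_i=e^{j\theta_i}.$$
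The vector $\boldsymbol\theta$ is real, so $\mathbf y$ has unit modulus. The entrywise $h$th power of $\boldsymbol\theta$ is a combination of vectors $\mathbf f_\omega$ whose coefficients have total modulus at most $(1/5)^h$.

Expand the exponential. Use (9) for the terms of degree 0 and 1, and (10) for the rest. This gives $\Lambda\mathbf y=j\boldsymbol\gamma+\mathbf R(\boldsymbol\gamma)$, where $\mathbf R$ is continuous and
$$\|\mathbf R(\boldsymbol\gamma)\|_1\le\frac1{100}+\frac1{500}+3\Big(e^{1/5}-\frac65\Big)<0.08 .$$
So the continuous map $\boldsymbol\gamma\mapsto-j\big(\mathbf t/\ell-\mathbf R(\boldsymbol\gamma)\big)$ sends the ball $\|\boldsymbol\gamma\|_1\le1/10$ into itself. By Brouwer's theorem it has a fixed point, at which $\Lambda\mathbf y=\mathbf t/\ell$. ∎
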